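# Inference in hidden Markov models: a necessary and sufficient condition for local asymptotic normality

Claude

*Autonomous unpublished manuscript*

We consider hidden Markov models with at most $K$ states and transition probabilities bounded away from zero. Such a model is locally asymptotically normal, with a fixed score, if and only if the law of $4K-1$ consecutive observations is differentiable in quadratic mean. The hidden parameters need not be differentiable, continuous or identifiable. A second-order condition on the same law gives the optimal remainder $n^{-1/2}$. The proof rests on a comparison of long and short stretches of data that holds uniformly over all such models, singular ones included.

*Keywords:* differentiability in quadratic mean; Hellinger distance; hidden Markov models; local asymptotic normality; singular models

## 1. Introduction and basic results

For independent observations, local asymptotic normality (LAN) with a fixed score is equivalent to differentiability in quadratic mean of the law of one observation (see Le Cam and Yang 2000). For hidden Markov models only sufficient conditions appear to be known. Bickel and Ritov (1996), extending Baum and Petrie (1966), proved LAN for a finite chain with positive transition probabilities. They assumed three derivatives and several moment conditions, and their remainder is of order $n^{-a}$ with $a<1/5$.

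Bickel *et al.* (1998) weakened these conditions, allowed zero transitions and treated maximum likelihood. Jensen and Petersen (1999) and Douc *et al.* (2004) passed to continuous state spaces. Bickel *et al.* (2002) bounded higher derivatives of the log-likelihood, and Moss and Rousseau (2022) allowed nonparametric emission laws. Douc (2005) showed that the limiting information is non-singular exactly when the information in some finite stretch of data is.

All these papers differentiate the transition and emission probabilities. At singular points, where states merge or cannot be identified, this does not capture the local behaviour of the model: along contiguous alternatives the hidden parameters may move more slowly than $n^{-1/2}$, or may not converge. Gassiat and Keribin (2000) showed that the likelihood ratio statistic can diverge there. Carrasco *et al.* (2014) obtained LAN for a class of singular alternatives by higher-order expansions, and Pham *et al.* (2026) study the recovery of the hidden parameters. Closest to our approach are Abraham *et al.* (2023). For two states, a finite alphabet and chains close to independence, they bound the Kullback–Leibler divergence between two models by a multiple of $n$ times the squared distance between the laws of three consecutive observations.

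We prove an inequality of this type for any number of states and any observation space, and use it to characterize LAN. The classical fact behind it is that $2K-1$ consecutive observations determine the law of the process (Gilbert 1959; Paz 1971). Our main tool is a quantitative form of this fact whose constant does not deteriorate near singular models.

The remainder of this section states and discusses the results. Section 2 outlines the argument, states the main lemmas and deduces the theorems from them. Section 3 proves the lemmas.

Fix $K\ge1$, $0<\gamma<1$ and a measurable space $\mathcal Y$. Let $\mathcal H=\mathcal H(K,\gamma)$ be the set of laws of sequences $(Y_i)_{i\in\mathbb Z}$ generated as follows.

(i) (Hidden chain.) $(X_i)$ is a stationary Markov chain with at most $K$ states, transition probabilities $\alpha(a,b)\ge\gamma$ and stationary law $\pi$.

(ii) (Observations.) Given the chain, the $Y_i$ are independent, and $Y_i$ has density $g(\cdot\,|X_i)$.

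Finitely many such models can always be referred to one dominating measure. We call points of $\mathcal Y$ *letters* and finite strings *words*. For $P\in\mathcal H$, the law $P^{(k)}$ of $k$ consecutive observations has density
$$p(y_1\cdots y_k)=\pi M(y_1)\cdots M(y_k)\mathbf 1,\qquad M(y)=\big(\alpha(a,b)g(y|b)\big)_{a,b}. \tag{1.1}$$
The empty word has density 1. We write $T$ for the shift, so that $Y_0\circ T^i=Y_i$.

Let $\mathcal C\subset\mathbb R^d$ be a closed convex cone with non-empty interior, for instance $\mathbb R^d$ or a half-line. Let $\Theta$ be its intersection with a ball centred at the true value $0$. In Assumptions 2 and 3 and Theorem 1.1, $r=4K-1$.

**Assumption 1.** *$P_\vartheta\in\mathcal H(K,\gamma)$ for all $\vartheta\in\Theta$.*

**Assumption 2.** *The family $P^{(r)}_\vartheta$ is differentiable in quadratic mean at $0$. That is, for some vector $S_r\in L_2(P_0^{(r)})$,*
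$$\epsilon(\vartheta)^2\equiv\int\Big(\sqrt{p_\vartheta}-\sqrt{p_0}-\tfrac12\vartheta^{\mathrm T}S_r\sqrt{p_0}\Big)^2=o(|\vartheta|^2),$$
*the integral being over words of length $r$.*

**Assumption 3.** *Assumption 2 holds with $\epsilon(\vartheta)=O(|\vartheta|^2)$ and $\mathrm E_0|S_r|^4<\infty$.*

Put $I_r=\mathrm E_0S_rS_r^{\mathrm T}$ and $L_n(\tau)=(p_{\tau/\sqrt n}/p_0)(Y_1\cdots Y_n)$.

**Theorem 1.1.** *Let Assumption 1 hold.*

*(i) Assumption 2 holds if and only if there is a square integrable vector $W=W(Y_0,Y_{-1},\dots)$, with $\mathrm E_0(W|Y_{-1},Y_{-2},\dots)=0$, such that*
$$\log L_n(\tau)=\tau^{\mathrm T}\Delta_n-\tfrac12\tau^{\mathrm T}I\tau+R_n(\tau),\qquad \Delta_n=n^{-1/2}\sum_{i=1}^nW\circ T^i,\qquad I=\mathrm E_0WW^{\mathrm T}, \tag{1.2}$$
*and $R_n(\tau_n)\to0$ in $P_0$-probability for every bounded sequence $\tau_n\in\mathcal C$.*

*(ii) In that case $\Delta_n\to\mathcal N(0,I)$ in law. Every family $P_\vartheta^{(k)}$ is differentiable in quadratic mean, with score $S_k$ say, and*
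$$W=\lim_{k\to\infty}\{S_{k+1}(Y_{-k}\cdots Y_0)-S_k(Y_{-k}\cdots Y_{-1})\}\quad\text{in }L_2(P_0). \tag{1.3}$$
*Moreover $C^{-1}I_r\le I\le CI_r$, where $C$ depends only on $K$ and $\gamma$.*

*(iii) Under Assumption 3, for every $M$ there is $C'$ such that, for all large $n$, all $\tau\in\mathcal C$ with $|\tau|\le M$ and all $e>0$,*
$$P_0\big(|R_n(\tau)|>n^{-1/2}/e\big)\le C'\max\{e,n^{-1}\}. \tag{1.4}$$

There is also a version without parameters, in which both laws may change with $n$. For $P,Q\in\mathcal H$ define
$$H_k^2=\int_{\mathcal Y^k}(\sqrt p-\sqrt q)^2,\qquad \chi_s=\int_{\mathcal Y^r}\frac{|q-p|^s}{(p+q)^{s-1}},\quad s=2,4 .$$
Then $\chi_4\le\chi_2$ and $H_r^2\le\chi_2\le2H_r^2$. Call a sequence of pairs $(P_n,Q_n)$ *asymptotically Gaussian* if every subsequence has a further subsequence along which $\log(q_n/p_n)(Y_1\cdots Y_n)$ converges in $P_n$-law to $\mathcal N(-\sigma^2/2,\sigma^2)$ for some $\sigma\in[0,\infty)$.

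**Theorem 1.2.** *Fix any $r\ge2K-1$.*

*(i) There is $C=C(K,\gamma,r)$ such that, for all $P,Q\in\mathcal H$ and $n\ge r$,*
$$C^{-1}\min\{1,nH_r^2\}\le H_n^2\le CnH_r^2. \tag{1.5}$$

*(ii) A sequence of pairs in $\mathcal H$ is asymptotically Gaussian if and only if $n\chi_2=O(1)$ and $n\chi_4\to0$.*

The condition in (ii) is a form of the classical one for $n$ independent copies of $(Y_1,\dots,Y_r)$; see Oosterhoff and van Zwet (1979). Two consequences for finite alphabets follow. The first covers singularities of every order.

**Corollary 1.1.** *Let $\mathcal Y$ be finite, and let $(\alpha_t,g_t)$, $t\ge0$, be a path of models that is analytic at $t=0$. Suppose that $\alpha_0$ has positive entries, $P_0^{(1)}$ charges every letter, and $P_t$ is not constant near $0$. Then $P_t^{(2K-1)}-P_0^{(2K-1)}$ vanishes at $t=0$ to a finite order $m$, and (1.2) holds with $I>0$ in the parameter $\vartheta=t^m$.*

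**Corollary 1.2.** *Let $\mathcal Y$ be finite. Let $\hat P_n\in\mathcal H$ minimize the Hellinger distance between its $(2K-1)$-dimensional law and the empirical law of words of that length in $Y_1\cdots Y_n$. Then, with $C=C(K,\gamma,|\mathcal Y|)$ and for all $N,n\ge2K-1$,*
$$\sup_{P\in\mathcal H}\mathrm E_PH_N^2(\hat P_n,P)\le CN/n .$$

### Discussion of assumptions

The hypotheses of Bickel and Ritov (1996) imply ours. Their Assumptions 1 and 2 give our Assumption 1 locally. Let $u_1,u_2$ be their envelopes for the first two derivatives of $\log g_\vartheta$. On words of length $r$,
$$|\nabla^2\sqrt{p_\vartheta}|\le C\Big\{1+\sum_i(u_1^2+u_2)(y_i)\Big\}\sqrt{p_\vartheta},\qquad p_\vartheta\le Cp_0\exp\Big\{|\vartheta|\sum_iu_1(y_i)\Big\}.$$
They assume an exponential moment for $u_1$ and $2+\delta$ moments for $u_2$. Hölder's inequality and Taylor's formula therefore give our Assumption 3. Their Assumption 4 and their third derivatives are not needed, and (1.4) improves their exponent from less than $1/5$ to $1/2$. This exponent is best possible: for independent $\mathcal N(0,\mathrm e^\vartheta)$ observations, $\sqrt nR_n(\tau)$ has a non-degenerate limit when $\tau\ne0$.

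Assumption 2 can hold when the complete data are not regular. Let $Y_i=\vartheta^{1/2}\mu(X_i)+\varepsilon_i$, $\vartheta\ge0$, with standard normal noise and a fixed chain as in (i). Suppose $\mu(X_i)$ has mean zero and autocovariances $c_j$. Expanding one finite-dimensional density gives $S_k=\frac12\sum_{i,j}c_{i-j}(y_iy_j-\delta_{ij})$. By Theorem 1.1 the model is LAN with $I=c_0^2/2+\sum_{j\ge1}c_j^2$. Alternatives of this kind are those of Carrasco *et al.* (2014).

The uniform bound in Assumption 1 cannot simply be omitted. Let $Y_i=\vartheta X_i+\varepsilon_i$, where $X_i=\pm1$ changes sign with probability $\vartheta^4$. Every finite-dimensional law is differentiable in quadratic mean with zero score. Under $\vartheta=\tau/\sqrt n$ the chain is constant on $[1,n]$ with probability tending to one. Hence $L_n(\tau)$ converges in law to $\mathrm e^{-\tau^2/2}\cosh(\tau Z)$, with $Z$ standard normal, and LAN fails.

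### Extensions

We keep the finite state space and the positivity assumption of Bickel and Ritov (1996). Our results therefore do not contain those cited above for zero transitions or continuous states, and it would be interesting to characterize LAN in those settings. We do not claim that $4K-1$ is the shortest possible window in Theorem 1.1. The constants come from a compactness argument and are not explicit.

## 2. Proof of Theorem 1.1

Fix $P\in\mathcal H$; the symbols $\mathrm E$ and $\|\cdot\|_s$ refer to $P$. Constants $C$ and $\lambda<1$ depend only on $K,\gamma,r$ unless stated otherwise. Call $Q\in\mathcal H$ *regular* if $p(y)/4\le q(y)\le4p(y)$ for every letter $y$. For regular $Q$ put
$$f_k(Q)=\frac qp(Y_1\cdots Y_k)-1,\qquad V_k(Q)=\frac{q(Y_0|Y_{-k}\cdots Y_{-1})}{p(Y_0|Y_{-k}\cdots Y_{-1})}-1,\qquad V_{-1}(Q)=0 .$$
The argument has five steps.

**I.** We replace an alternative by a regular one, changing only its behaviour on rare letters.

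**II.** The usual forgetting bound says that $V_k-V_{k-1}$ is exponentially small. We show that it is exponentially small *relative to* $f_r$. This is the central step. It needs no closeness of the hidden parameters.

**III.** The same estimate for linear combinations of alternatives transfers differentiability from $f_r$ to $V=\lim V_k$, and back.

**IV.** The log-likelihood ratio is expanded in the martingale differences $V\circ T^i$.

**V.** For necessity, we split the data into almost independent blocks and use the converse part of the central limit theorem.

The following lemmas are proved in Section 3. In all of them $r\ge2K-1$.

**Lemma 2.1.** *Let $Q\in\mathcal H$ and $\chi_4\le\gamma/162$. There are a regular $\tilde Q\in\mathcal H$ and a set $B$ of letters with $P^{(1)}(B)\le C\chi_4$ such that, for every $n$,*
$$\int_{\mathcal Y^n}|\tilde q-q|\le Cn\chi_4,\qquad |\log(\tilde q/q)|\le Cn\chi_4\ \text{ on }(B^c)^n .$$
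*Moreover $\|f_r(\tilde Q)\|_s^s\le C\chi_s$ for $s=2,4$.*

**Lemma 2.2.** *Let $Q$ be regular. Then $\gamma^2/4\le1+V_k\le4/\gamma^2$, and $V_k$ converges uniformly to a limit $V=V(Q)$ with $\mathrm E(V|Y_{-1},Y_{-2},\dots)=0$. For $s=2,4$ and $k\ge0$,*
$$\|f_k\|_s\le C^k\|f_r\|_s,\qquad \|V_k-V_{k-1}\|_s\le C\lambda^k\|f_r\|_s. \tag{2.1}$$

**Lemma 2.3.** *Let $r\ge4K-1$, let $Q_1,Q_2,Q_3$ be regular, and let $c_1,c_2,c_3$ be real. Put $a=\|\sum c_jf_r(Q_j)\|_2$ and $\kappa=\sum|c_j|\,\|f_r(Q_j)\|_4^2$. Then*
$$\Big\|\sum c_jf_k(Q_j)\Big\|_2\le C^ka,\qquad \Big\|\sum c_jV(Q_j)\Big\|_2\le C(a+\kappa),\qquad a\le C\Big\|\sum c_jV(Q_j)\Big\|_2+C\kappa. \tag{2.2}$$

**Lemma 2.4.** *Let $Q$ be regular, $h=\|f_r\|_2$ and $\kappa=\|f_r\|_4^2$. Then*
$$\mathrm E\Big|\log\frac qp(Y_1\cdots Y_n)-\sum_{i=1}^nV\circ T^i+\frac n2\mathrm EV^2\Big|\le C(h+\sqrt n\,\kappa+nh\kappa). \tag{2.3}$$
*If $P,Q$ depend on $n$, with $\sqrt n\,\kappa\to0$ and $n\mathrm EV^2\to\sigma^2<\infty$, then $\sum_{i\le n}V\circ T^i\to\mathcal N(0,\sigma^2)$ in law.*

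**Lemma 2.5.** *For $P,Q\in\mathcal H$ and $n\ge r$,*
$$\int_{\mathcal Y^n}\frac{(q-p)^2}{p+q}\ge\frac{2n\chi_2}{C+n\chi_2}.$$

**Lemma 2.6.** *If $(P_n,Q_n)$ is asymptotically Gaussian and $n\chi_2=O(1)$, then $n\chi_4\to0$.*

The proof of Lemma 2.6 uses part (i) of Theorem 1.2, which we prove first and without it. All statements about sequences also hold along subsequences.

**Proof of Theorem 1.2.** The lower bound in (1.5) follows from Lemma 2.5. The upper bound is trivial if $\chi_4>\gamma/162$. Otherwise take $\tilde Q$ from Lemma 2.1. The squared Hellinger distance is at most the Kullback–Leibler divergence, so Lemma 2.2 gives
$$H_n^2(P,\tilde Q)\le\sum_{k=0}^{n-1}\mathrm E\{V_k-\log(1+V_k)\}\le C\sum_{k=0}^{n-1}\mathrm EV_k^2\le Cn\chi_2. \tag{a}$$
Also $H_n^2(\tilde Q,Q)\le\int|\tilde q-q|\le Cn\chi_2$. This proves (i).

Suppose $n\chi_2=O(1)$ and $n\chi_4\to0$. By Lemma 2.1, replacing $Q_n$ by $\tilde Q_n$ changes the log-likelihood ratio by $o_P(1)$. By Lemma 2.2, $n\mathrm EV^2$ is bounded. Lemma 2.4 then shows that the sequence is asymptotically Gaussian.

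Conversely, for an asymptotically Gaussian sequence $\limsup\int_{\mathcal Y^n}|q_n-p_n|<2$. Lemma 2.5 forces $n\chi_2=O(1)$, and Lemma 2.6 gives $n\chi_4\to0$. □

**Proof of Theorem 1.1.** Take $P=P_0$. Write $\chi_s(\vartheta)$ for the quantities of the pair $(P_0,P_\vartheta)$, and $f_k(\vartheta)$, $V(\vartheta)$ for those of $\tilde P_\vartheta$. Put $\kappa(\vartheta)=\|f_r(\vartheta)\|_4^2\le C\chi_4(\vartheta)^{1/2}$.

*Transfer of derivatives.* Suppose $\kappa(\vartheta)=o(|\vartheta|)$, and let $U,U'$ be maps into $L_2(P_0)$ such that, for any three small points $\vartheta_j$ and any real $c_j$,
$$\Big\|\sum c_jU'(\vartheta_j)\Big\|_2\le C\Big\|\sum c_jU(\vartheta_j)\Big\|_2+C\sum|c_j|\kappa(\vartheta_j).$$
We claim that if $\|U(\vartheta)-\vartheta^{\mathrm T}A\|_2=o(|\vartheta|)$, then there is a vector $A'$ with
$$\|U'(\vartheta)-\vartheta^{\mathrm T}A'\|_2\le C\{\|U(\vartheta)-\vartheta^{\mathrm T}A\|_2+\kappa(\vartheta)\},\qquad \|x^{\mathrm T}A'\|_2\le C\|x^{\mathrm T}A\|_2\quad(x\in\mathbb R^d). \tag{a}$$

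Indeed, for $x\in\mathcal C$ the hypothesis shows that $U'(tx)/t$ is Cauchy as $t\downarrow0$. Its limit is positively homogeneous in $x$. It is additive, as we see from the three points $t(x+x')$, $tx$, $tx'$. It therefore extends to a linear map $x\mapsto x^{\mathrm T}A'$ on $\mathcal C-\mathcal C=\mathbb R^d$. For the first bound in (a), use the points $\vartheta,t\vartheta$ with coefficients $1,-1/t$ and let $t\downarrow0$. For the second, write $x=x'-x''$ with $x',x''\in\mathcal C$, and use $tx',tx''$ with coefficients $\pm1/t$.

By Lemma 2.3, the claim applies to $(U,U')=(f_r,V)$, $(V,f_r)$ and $(f_r,f_k)$.

Next, $0\le f-2(\sqrt{1+f}-1)\le f^2$. Together with Lemmas 2.1 and 2.2 this gives, for every $k$ and every square integrable $S$,
$$\bigg|\,\|f_k(\vartheta)-\vartheta^{\mathrm T}S\|_2-2\Big\{\int_{\mathcal Y^k}\big(\sqrt{p_\vartheta}-\sqrt{p_0}-\tfrac12\vartheta^{\mathrm T}S\sqrt{p_0}\big)^2\Big\}^{1/2}\bigg|\le C_k\,\chi_4(\vartheta)^{1/2}. \tag{b}$$

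*Sufficiency and the remainder.* Under Assumption 2 put
$$\omega(\vartheta)=\epsilon(\vartheta)+\big[\mathrm E\min\{(\vartheta^{\mathrm T}S_r)^2,(\vartheta^{\mathrm T}S_r)^4\}\big]^{1/2}.$$
Then $\omega(\vartheta)=o(|\vartheta|)$ by dominated convergence, and $\omega(\vartheta)=O(|\vartheta|^2)$ under Assumption 3. With $z=\sqrt q-\sqrt p$ and $\phi(z)=\min\{z^2,z^4/p\}$ we have
$$\frac{(q-p)^4}{(p+q)^3}\le4\phi(z),\qquad \phi(z_1+z_2)\le16\{\phi(z_1)+z_2^2\}.$$
Hence $\chi_4(\vartheta)\le C\omega(\vartheta)^2$. By (b), $\|f_r(\vartheta)-\vartheta^{\mathrm T}S_r\|_2\le C\omega(\vartheta)$. By (a), there is $W$ with
$$\|V(\vartheta)-\vartheta^{\mathrm T}W\|_2\le C\omega(\vartheta). \tag{c}$$
Being a limit of martingale differences, $W$ is one.

Let $\vartheta=\tau/\sqrt n$ with $|\tau|\le M$. Constants in the rest of this step may depend on $M$ and the family. For large $n$, orthogonality and (c) give
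$$\Big\|\sum_{i\le n}V(\vartheta)\circ T^i-\tau^{\mathrm T}\Delta_n\Big\|_2+\big|n\mathrm EV(\vartheta)^2-\tau^{\mathrm T}I\tau\big|\le C\sqrt n\,\omega(\vartheta).$$
Let $\Omega_n$ be the event that none of $Y_1,\dots,Y_n$ lies in the set $B$ of Lemma 2.1. Lemmas 2.1 and 2.4 now yield
$$P_0(\Omega_n^c)\le Cn\,\omega(\vartheta)^2,\qquad \mathrm E\{|R_n(\tau)|;\Omega_n\}\le C\{n^{-1/2}+\sqrt n\,\omega(\vartheta)\}. \tag{d}$$
This proves sufficiency in (i). Under Assumption 3 the two bounds are $O(n^{-1})$ and $O(n^{-1/2})$, and Markov's inequality gives (1.4).

*Necessity.* Suppose (1.2) holds. The central limit theorem for stationary ergodic martingale differences (Billingsley 1961) gives $\Delta_n\to\mathcal N(0,I)$. Take any sequence of non-zero $\vartheta\to0$ in $\Theta$, and put $n=\lceil|\vartheta|^{-2}\rceil$ and $\tau=\sqrt n\,\vartheta$. Passing to a subsequence, we may assume that $n$ increases strictly and $\tau$ converges. The pairs $(P_0,P_\vartheta)$ are then asymptotically Gaussian. Since the sequence was arbitrary, Theorem 1.2 gives
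$$\chi_2(\vartheta)=O(|\vartheta|^2),\qquad \chi_4(\vartheta)=o(|\vartheta|^2). \tag{e}$$

Comparing (1.2) with Lemmas 2.1 and 2.4, we see that
$$D_n=\sum_{i\le n}V(\vartheta)\circ T^i-\tau^{\mathrm T}\Delta_n$$
differs from a bounded non-random sequence by $o_P(1)$. Along a further subsequence, each of the two terms of $D_n$ converges in law to a normal variable, with convergence of second moments. So $D_n^2$ is uniformly integrable, and
$$n\|V(\vartheta)-\vartheta^{\mathrm T}W\|_2^2=\operatorname{var}D_n\to0 .$$
Thus $V(\vartheta)$ has derivative $W$ at $0$; in particular $W$ is unique. By (a), $f_r(\vartheta)$ is differentiable. By (b) and (e), Assumption 2 holds.

*Part (ii).* By (a) and (b), every $P_\vartheta^{(k)}$ is differentiable in quadratic mean. The second bound in (a), used in both directions, gives $C^{-1}I_r\le I\le CI_r$. Finally, $1+V_k$ is the ratio of $1+f_{k+1}$, evaluated at $Y_{-k}\cdots Y_0$, to $1+f_k$, evaluated at $Y_{-k}\cdots Y_{-1}$. The quadratic terms in this ratio have norm at most $C_k\kappa(\vartheta)=o(|\vartheta|)$. So the derivative of $V_k(\vartheta)$ is the expression in braces in (1.3). Since $\|V-V_k\|_2\le C\lambda^k\|f_r\|_2$, (1.3) follows. □

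**Proof of Corollary 1.1.** Assumption 1 holds for small $t$, and every word has positive $P_0$-probability. If $P_t^{(2K-1)}$ were constant near $0$, then so would be $P_t$, by (1.5). Hence $m$ is finite. By (1.5) again, $P_t^{(4K-1)}-P_0^{(4K-1)}$ vanishes to exactly the same order. Assumption 2 therefore holds in $\vartheta=t^m$ with a non-zero score. □

**Proof of Corollary 1.2.** Let $r=2K-1$, and let $\bar p$ be the empirical law. By (3.3) below,
$$\mathrm E\sum_w\big(\sqrt{\bar p(w)}-\sqrt{p(w)}\big)^2\le\sum_{w:\,p(w)>0}\frac{\operatorname{var}\bar p(w)}{p(w)}\le\frac Cn .$$
A minimizer exists by compactness. The triangle inequality gives $\mathrm EH_r^2(\hat P_n,P)\le4C/n$, and (1.5) completes the proof. □

## 3. Further lemmas and proofs

The first lemma collects standard consequences of positivity, which go back to Baum and Petrie (1966). We express forgetting through the matrix $\wedge^2M$ of $2\times2$ minors of $M$, as in Atar and Zeitouni (1997). Recall that $\wedge^2(MM')=\wedge^2M\,\wedge^2M'$. For a word $w=y_1\cdots y_k$ put $|w|=k$ and $M(w)=M(y_1)\cdots M(y_k)$. Let $\rho=1-\gamma$.

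**Lemma 3.1.** *Let $P\in\mathcal H$, and let $x,w,z$ be words of positive density. Then*
$$\gamma\le\frac{p(xz)}{p(x)p(z)}\le\frac1\gamma,\qquad \|M(w)\|\le Cp(w),\qquad \|\wedge^2M(w)\|\le C\rho^{|w|}p(w)^2, \tag{3.1}$$
$$\Big|\frac{p(xwz)\,p(w)}{p(xw)\,p(wz)}-1\Big|\le C\rho^{|w|}. \tag{3.2}$$
*The ratio in (3.2) lies in $[\gamma^2,\gamma^{-2}]$. If $x$ and $z$ are separated by $j$ unobserved letters, their joint density differs from $p(x)p(z)$ by at most $\gamma^{-1}\rho^jp(x)p(z)$. Consequently, if $F$ depends on $k$ consecutive observations,*
$$\operatorname{var}\sum_{i=1}^nF\circ T^i\le Cnk\,\mathrm EF^2. \tag{3.3}$$

**Proof of Lemma 3.1.** Since $\gamma\le\alpha\le1$, the entries of $M(w)\mathbf 1$ are within a factor $1/\gamma$ of each other, and $p(w)$ is an average of them. This gives the first two bounds in (3.1) and the range of the ratio in (3.2).

For $w=y_1\cdots y_k$ let $\beta_i=M(y_{i+1}\cdots y_k)\mathbf 1$. The matrix $\operatorname{diag}(\beta_0)^{-1}M(w)$ is the product of the stochastic matrices
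$$\frac{\alpha(a,b)g(y_i|b)\beta_i(b)}{\beta_{i-1}(a)}\ \ge\ \gamma\,\frac{g(y_i|b)\beta_i(b)}{\sum_{b'}g(y_i|b')\beta_i(b')},\qquad 1\le i\le k. \tag{a}$$
By Doeblin's argument its rows differ by at most $2\rho^k$ in $\ell_1$. Its $2\times2$ minors are therefore at most $2\rho^k$ in absolute value, which gives the third bound. By the Cauchy–Binet formula,
$$p(xwz)p(w)-p(xw)p(wz)=\big(\pi M(x)\wedge\pi\big)\,\wedge^2M(w)\,\big(M(z)\mathbf 1\wedge\mathbf 1\big), \tag{b}$$
and (3.2) follows from (3.1).

The joint density across a gap is $\pi M(x)\alpha^jM(z)\mathbf 1$, and each row of $\alpha^j$ is within $2\rho^j$ of $\pi$ in $\ell_1$. This gives the stated bound. For (3.3), bound covariances at lags less than $k$ by $\mathrm EF^2$, and use the gap bound for the others. □

The next lemma is the algebraic core. Its qualitative version, that the products vanish for all $k$ if they vanish for $k<D$, is the classical argument used for identifiability (Paz 1971). What we need is that the constant depends on the dimension alone.

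**Lemma 3.2.** *For every $D$ there is $A=A(D)$ with the following property. Let $R_1,R_2,\dots$ be independent and identically distributed $D\times D$ matrices with operator norm at most $\eta>0$. Let $u$ be a row vector, $v$ a column vector and $s\in\{2,4\}$. Then, for all $k$,*
$$\|uR_1\cdots R_kv\|_s\le(A\eta)^k\max_{0\le l<D}\eta^{-l}\|uR_1\cdots R_lv\|_s. \tag{3.4}$$

**Proof of Lemma 3.2.** By scaling, take $\eta=1$. Consider the space of homogeneous polynomials of degree $s$ in $u$, with the supremum norm on the unit sphere. Let $N\ge D$ be its dimension. The operator $\Phi F(u)=\mathrm EF(uR_1)$ preserves positivity and has norm at most one. With $F_0(u)=(uv)^s$, the polynomial
$$F_k(u)\equiv\Phi^kF_0(u)=\mathrm E(uR_1\cdots R_kv)^s$$
is the $s$th power of a seminorm. So is $G_i=\sum_{l<i}F_l$.

The eigenvalues of $\Phi$ have modulus at most one. Hence the absolute values of the coefficients of its characteristic polynomial sum to at most $2^N$. By the Cayley–Hamilton theorem and the non-negativity of the $F_l$, we have $F_N\le2^NG_N$. With $A_0=2^N+1$, therefore,
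$$\Phi G_N\le A_0G_N,\qquad F_k\le\Phi^kG_N\le A_0^kG_N. \tag{a}$$
It remains to prove that $G_N\le A_1G_D$ with $A_1$ depending only on $D$ and $s$.

By (a), the null space of $G_N$ is almost surely invariant under $u\mapsto uR_1$. It also annihilates $v$. We may thus pass to the quotient, whose dimension $D'\le D$ we may assume positive. By John's theorem we can choose coordinates there in which
$$|u|^s\le G_N(u)\le D^{s/2}|u|^s. \tag{b}$$
By (a) and (b), in these coordinates $\Phi$ has norm at most $A_0D^{s/2}$.

For each $D'\le D$, let $\mathcal S$ be the set of all pairs $(\Phi,F_0)$ in dimension $D'$ with these properties:

- $\Phi$ is linear, preserves positivity and has norm at most $A_0D^{s/2}$;
- every $\Phi^lF_0$ is the $s$th power of a seminorm;
- (b) holds.

The set $\mathcal S$ is closed and bounded. For a pair in $\mathcal S$, let $Z_i$ be the null space of $G_i$, with $G_0=0$. These spaces decrease. If $Z_{i+1}=Z_i$, then $G_{i+1}\le cG_i$ for some $c\ge1$, because seminorms with the same null space are equivalent. It follows that
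$$G_{i+2}=F_0+\Phi G_{i+1}\le c(F_0+\Phi G_i)=cG_{i+1},$$
so $Z_{i+2}=Z_{i+1}$. Since $Z_N=\{0\}$, the dimensions decrease strictly until they reach zero. Hence $Z_D=\{0\}$.

Thus $G_D$ is positive on the unit sphere for every pair in $\mathcal S$. By compactness it is bounded below there, uniformly over $\mathcal S$. With (b) this gives $G_N\le A_1G_D$. □

In the next two lemmas $s\in\{2,4\}$, $Q_0=P$, and $Q_1,\dots,Q_m$ are regular, with $m\le3$. The matrices of $Q_j$ are denoted by $M_j$.

**Lemma 3.3.** *If $r\ge(m+1)K-1$, then for all real $c_1,\dots,c_m$ and all $k$,*
$$\Big\|\sum_{j=1}^mc_jf_k(Q_j)\Big\|_s\le C^k\Big\|\sum_{j=1}^mc_jf_r(Q_j)\Big\|_s .$$

**Proof of Lemma 3.3.** Take densities with respect to $P^{(1)}$. By (3.1) and regularity, $\|M_j(y)\|\le C$, and $\gamma^k\le p(w)\le\gamma^{-k}$ when $|w|=k$. With $c_0=-\sum_{j\ge1}c_j$,
$$\sum_{j=1}^mc_j(q_j-p)(y_1\cdots y_k)=uR(y_1)\cdots R(y_k)\mathbf 1,$$
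where $u=(c_0\pi_0,\dots,c_m\pi_m)$ and $R=\bigoplus_{j=0}^mM_j$ has dimension at most $(m+1)K$. Apply Lemma 3.2 to independent letters with law $P^{(1)}$. Dividing by $p$ and returning to the measure $P$ costs a factor $C^k$. We obtain the assertion with the right-hand norm replaced by the maximum over $l\le r$ of the same norm for $f_l$. Since $f_l=\mathrm E(f_r|Y_1,\dots,Y_l)$, this maximum is attained at $l=r$. □

For $k\ge1$ define
$$e_k(Q)=\frac{q(Y_{-k}\cdots Y_0)\,q(Y_{-k+1}\cdots Y_{-1})}{q(Y_{-k}\cdots Y_{-1})\,q(Y_{-k+1}\cdots Y_0)}-1 .$$

**Lemma 3.4.** *There are $k_0$, $C$ and $\lambda<1$, depending only on $K$ and $\gamma$, such that for all real $c_0,\dots,c_m$ and all $k\ge1$,*
$$\Big\|\sum_{j=0}^mc_je_k(Q_j)\Big\|_s\le C\lambda^k\max_{1\le l\le k_0}\Big\|\sum_{j=0}^mc_je_l(Q_j)\Big\|_s. \tag{3.5}$$

**Proof of Lemma 3.4.** Let $L$ be an integer to be chosen. The constants $C_1,C_2,C_3$ below do not depend on $L$. Write $k-1=t+NL$ with $0\le t<L$, and split the word as
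$$Y_{-k}\cdots Y_0=x\,w_1\cdots w_N\,z,\qquad |x|=t+1,\quad |w_i|=L,\quad |z|=1 .$$
Let $x'$ be $x$ without its first letter, and $w=w_1\cdots w_N$. Then $e_k(Q_j)=A_j/B_j$, where
$$A_j=\big(\pi_jM_j(x)\wedge\pi_jM_j(x')\big)\prod_{i=1}^N\wedge^2M_j(w_i)\ \big(M_j(z)\mathbf 1\wedge\mathbf 1\big),$$
$$B_j=q_j(xw)\,q_j(x'wz)=\big(\pi_jM_j(x)\otimes\pi_jM_j(x')\big)\prod_{i=1}^NM_j(w_i)^{\otimes2}\ \big(\mathbf 1\otimes M_j(z)\mathbf 1\big).$$
Put $n_j=q_j(x)q_j(x')q_j(z)\prod_iq_j(w_i)^2$. By (3.1),
$$\gamma^{2N+1}\le B_j/n_j\le\gamma^{-2N-1}. \tag{a}$$

Clear the denominators by defining
$$F_N=\Big\{\sum_jc_je_k(Q_j)\Big\}\prod_j\frac{B_j}{n_j}=\sum_jc_j\frac{A_j}{n_j}\prod_{j'\ne j}\frac{B_{j'}}{n_{j'}}. \tag{b}$$
The last expression has the form $u(x)R(w_1)\cdots R(w_N)v(z)$. Here $u$ and $v$ do not depend on $N$, and for a block $w'$ of length $L$,
$$R(w')=\bigoplus_j\bigg\{\frac{\wedge^2M_j(w')}{q_j(w')^2}\otimes\bigotimes_{j'\ne j}\frac{M_{j'}(w')^{\otimes2}}{q_{j'}(w')^2}\bigg\}. \tag{c}$$
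The dimension of $R$ is at most $D=4K^8$, whatever $L$ may be. Each direct summand contains one exterior square, so (3.1) gives $\|R(w')\|\le\eta\equiv C_1\rho^L$.

Let $\|\cdot\|_s^*$ be the norm when $x,w_1,\dots,w_N,z$ are independent, each with its law under $P$. By (3.1), the density of this product law with respect to $P^{(k+1)}$ lies between $\gamma^{N+1}$ and $\gamma^{-N-1}$. Together with (a), this shows that
$$C_2^{-N-1}\|F_N\|_s^*\le\Big\|\sum_jc_je_{t+1+NL}(Q_j)\Big\|_s\le C_2^{N+1}\|F_N\|_s^*\qquad\text{for every }N\ge0. \tag{d}$$
Apply Lemma 3.2 for fixed $x$ and $z$, raise to the power $s$, and integrate over $x$ and $z$. We get
$$\|F_N\|_s^*\le(A\eta)^N\sum_{l<D}\eta^{-l}\|F_l\|_s^* .$$
By (d), the left-hand side of (3.5) is at most $C(L)(C_3\rho^L)^N$ times the maximum in (3.5), with $k_0=DL$. Choose $L$ so that $C_3\rho^L\le1/2$, and take $\lambda=2^{-1/L}$. □

**Proof of Lemma 2.1.** Let $B=\{y:q(y)>2p(y)\text{ or }p(y)>2q(y)\}$ and $b=P^{(1)}(B)+Q^{(1)}(B)$. The function $(q-p)^4/(p+q)^3$ is convex and homogeneous of degree one, so its integral decreases on passing to marginals. On $B$ we have $|q-p|\ge(p+q)/3$. Hence $b\le81\chi_4\le\gamma/2$.

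Let $g$ be the emission densities of $Q$. Since stationary probabilities are at least $\gamma$, we have $b_a\equiv\int_Bg(y|a)\le b/\gamma$. Define $\tilde Q$ by keeping the chain of $Q$ and setting
$$\tilde g(y|a)=\frac{1-P^{(1)}(B)}{1-b_a}\,g(y|a)\quad(y\notin B),\qquad \tilde g(y|a)=p(y)\quad(y\in B). \tag{a}$$
The factor in (a) lies in $[1/2,2]$ and equals $1+O(b)$. So $\tilde Q$ is regular, $\int|\tilde g(\cdot|a)-g(\cdot|a)|\le Cb$, and both displayed bounds of the lemma follow.

The function $|q-p|^s/(p+q)^{s-1}$ is Lipschitz in $q$ with constant at most 7. Therefore $\chi_s(P,\tilde Q)\le\chi_s(P,Q)+Cb\le C\chi_s(P,Q)$. Finally $\tilde q\le Cp$ on words of length $r$, by (3.1), so $\|f_r(\tilde Q)\|_s^s\le C\chi_s(P,\tilde Q)$. □

**Proof of Lemma 2.2.** The bounds on $1+V_k$ follow from (3.1) and regularity. For $k\ge1$,
$$V_k-V_{k-1}=(1+V_{k-1})Z_k,\qquad Z_k=\frac{e_k(Q)-e_k(P)}{1+e_k(P)}. \tag{a}$$
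By (3.2), $V_k$ converges uniformly. The identities $\mathrm E(V_k|Y_{-k},\dots,Y_{-1})=0$ pass to the limit. The first inequality in (2.1) is Lemma 3.3 with $m=1$.

Write $Y_{-k}\cdots Y_0=xwz$ with $|x|=|z|=1$, and let $f=q/p-1$ on words of any length. Then
$$1+Z_k=\frac{\{1+f(xwz)\}\{1+f(w)\}}{\{1+f(xw)\}\{1+f(wz)\}}. \tag{b}$$
For $k\le k_0$ the four factors are bounded away from $0$ and $\infty$. Hence $\|Z_k\|_s\le C\|f_r\|_s$ for these $k$, by Lemma 3.3. Since $\gamma^2\le1+e_k(P)\le\gamma^{-2}$, Lemma 3.4 with coefficients $-1,1$ extends this to
$$\|Z_k\|_s\le C\lambda^k\|f_r\|_s\qquad(k\ge1). \tag{c}$$
Together with (a) and $\|V_0\|_s=\|f_1\|_s\le\|f_r\|_s$, this proves (2.1). □

**Proof of Lemma 2.3.** The first inequality is Lemma 3.3 with $m=3$. A superscript $j$ will refer to $Q_j$. For $k\le k_0$, formula (b) of the preceding proof gives
$$Z_k^j=f^j(xwz)+f^j(w)-f^j(xw)-f^j(wz)+\zeta_k^j,$$
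where $|\zeta_k^j|$ is at most $C$ times the sum of the squares of the four terms. By Lemma 3.3, $\|\sum c_jZ_k^j\|_2\le C(a+\kappa)$ for these $k$. Lemma 3.4, with $c_0=-\sum_{j\ge1}c_j$, then yields $\|\sum c_jZ_k^j\|_2\le C\lambda^k(a+\kappa)$ for all $k\ge1$.

By the preceding proof with $s=4$,
$$\|V_{k-1}^jZ_k^j\|_2\le\|V_{k-1}^j\|_4\|Z_k^j\|_4\le C\lambda^k\|f_r^j\|_4^2 .$$
Hence
$$\Big\|\sum_jc_j(V_k^j-V_{k-1}^j)\Big\|_2\le C\lambda^k(a+\kappa)\qquad(k\ge0), \tag{a}$$
and summation gives the second inequality.

For the third, put $v=\|\sum c_jV^j\|_2$ and let $N\ge2r$. We have $1+f_N^j=\prod_{i=1}^N(1+V_{i-1}^j\circ T^i)$. In the expansion of this product, the terms of degree at least two have total norm at most $C_N\|f_r^j\|_4^2$. Using (a) and the orthogonality of martingale differences on the linear terms, we find
$$\Big\|\sum_jc_jf_N^j\Big\|_2\le\sqrt N\,v+Ca+C_N\kappa, \tag{b}$$
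where $C$ does not depend on $N$.

Let $F=\sum c_jf_r^j$, which has mean zero. All the laws are stationary, so $\mathrm E\{(F\circ T^i)\sum c_jf_N^j\}=a^2$ for $0\le i\le N-r$. Sum over $i$, and use the Cauchy–Schwarz inequality, (3.3) and (b). This gives
$$\tfrac12Na^2\le C\sqrt N\,a\,\big(\sqrt N\,v+Ca+C_N\kappa\big).$$
For a sufficiently large fixed $N$, the term in $a^2$ on the right is absorbed on the left. □

**Proof of Lemma 2.4.** The log-likelihood ratio equals $\sum_{i=1}^n\log(1+V_{i-1}\circ T^i)$. By Lemma 2.2, replacing each $V_{i-1}$ by $V$ costs at most $Ch$ in $L_1$. Further,
$$|\log(1+V)-V+V^2/2|\le C|V|^3,\qquad \mathrm E|V|^3\le\|V\|_2\|V\|_4^2\le Ch\kappa .$$
Write $V=\sum_{k\ge0}U_k$ with $U_k=V_k-V_{k-1}$. The product $U_kU_l$ depends on at most $k+l+1$ consecutive observations, and $\|U_kU_l\|_2\le C\lambda^{k+l}\kappa$. By (3.3),
$$\Big\|\sum_{i=1}^nV^2\circ T^i-n\mathrm EV^2\Big\|_2\le C\sqrt n\,\kappa\sum_{k,l}(k+l+1)^{1/2}\lambda^{k+l}\le C\sqrt n\,\kappa. \tag{a}$$
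This proves (2.3).

Under the conditions of the last assertion, (a) gives $\sum_iV^2\circ T^i\to\sigma^2$ in probability. Also $\mathrm E\max_iV^2\circ T^i\le(n\mathrm EV^4)^{1/2}\to0$. These two conditions imply asymptotic normality of a martingale difference array (McLeish 1974). □

**Proof of Lemma 2.5.** Assume $\chi_2>0$. On words of length $r$ let $F=(q-p)/(p+q)$. Then $\mathrm E_QF-\mathrm E_PF=\mathrm E_QF^2+\mathrm E_PF^2=\chi_2$. Let $U$ be the sum of $F$ over the $n-r+1$ windows in $[1,n]$. Its two means differ by $\delta=(n-r+1)\chi_2\ge n\chi_2/r$. By (3.3), its two variances are at most $Cn\chi_2$. If $c$ is the midpoint of the means, the Cauchy–Schwarz inequality gives
$$\delta^2=\Big\{\int(U-c)(q-p)\Big\}^2\le\big(Cn\chi_2+\tfrac12\delta^2\big)\int_{\mathcal Y^n}\frac{(q-p)^2}{p+q}.$$
Rearranging proves the lemma. □

**Proof of Lemma 2.6.** We drop the index $n$ from the laws, and may assume that the log-likelihood ratio converges in law. For an interval $J$ let $\Lambda(J)$ be the log-likelihood ratio of $(Y_i)_{i\in J}$. With $P$-probability tending to one, $\Lambda([1,n])$ is finite, and then so is $\Lambda(J)$ for every $J\subset[1,n]$. By (3.2), if $J$ and $J'$ overlap in at least $k$ points,
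$$\Lambda(J\cup J')=\Lambda(J)+\Lambda(J')-\Lambda(J\cap J')+O(\rho^k). \tag{a}$$

Take $k=\lceil(\log n)^2\rceil$ and $m=\lfloor\sqrt n\rfloor$. Starting at 1, place as many blocks $B_1,\dots,B_N$ of length $m$ in $[1,n]$ as possible, separated by gaps of length $k$. Then $N\sim\sqrt n$. Extend each gap, and the leftover at the end, by $k$ points into each adjacent block, and call the resulting intervals connectors. By (a), up to an error $O(n\rho^k)=o(1)$, the ratio $\Lambda([1,n])$ equals the sum over the blocks, plus the sum over the connectors, minus the sum over their overlaps.

For large $n$, within each of these three families the intervals are at least $k$ apart. By Lemma 3.1, their joint law is within $o(1)$ in total variation of the product of the marginals. The connectors have total length $O(k\sqrt n)$, and so do the overlaps. By Theorem 1.2(i), the squared Hellinger distance between the corresponding product laws under $P$ and $Q$ is $O(k\sqrt n\,\chi_2)=o(1)$. These two sums therefore tend to zero in probability, and
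$$\Lambda([1,n])=\sum_{j=1}^N\Lambda(B_j)+o_P(1). \tag{b}$$

We may treat the summands in (b) as independent, and replace the value $-\infty$ by $0$ on an event of vanishing probability. They are infinitesimal, because $H_m^2\to0$. If the row sums of an infinitesimal array of independent variables converge to a normal law, possibly degenerate, then for each $\eta>0$ the probabilities that the summands exceed $\eta$ in absolute value have a sum tending to zero (Gnedenko and Kolmogorov 1954, Section 26). By Le Cam's third lemma, the hypotheses are symmetric in $P$ and $Q$. Thus, for every $\eta>0$,
$$P(|\Lambda(B_1)|>\eta)+Q(|\Lambda(B_1)|>\eta)=o(m/n). \tag{c}$$

It remains to pass from blocks to windows. Fix $\varepsilon>0$, and let $A$ be the set of words of length $r$ on which $q-p>\varepsilon(p+q)$. Write $Q(A)$ for $Q^{(r)}(A)$, and similarly for $P$. Then
$$Q(A)-P(A)\ge\varepsilon Q(A),\qquad Q(A)\le\chi_2/\varepsilon^2=O(1/n).$$
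Let $U$ count the windows in $B_1$ that fall in $A$. By (3.3), $\mathrm E_QU^2\le CmQ(A)$ for large $n$. Since $\mathrm E_PU\ge\mathrm e^{-\eta}\mathrm E_Q\{U;\Lambda(B_1)\le\eta\}$,
$$\varepsilon\,\mathrm E_QU\le\mathrm E_QU-\mathrm E_PU\le\eta\,\mathrm E_QU+\{CmQ(A)\}^{1/2}\,Q(\Lambda(B_1)>\eta)^{1/2}. \tag{d}$$
Take $\eta=\varepsilon/2$, and recall that $\mathrm E_QU=(m-r+1)Q(A)$. Then (c) and (d) give $nQ(A)\to0$, and hence also $nP(A)\to0$. The same argument applies with $P$ and $Q$ interchanged. Finally,
$$n\chi_4\le\varepsilon^2n\chi_2+n\,(P^{(r)}+Q^{(r)})\{|q-p|>\varepsilon(p+q)\}=\varepsilon^2n\chi_2+o(1),$$
and $\varepsilon$ is arbitrary. □
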